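# Complex Components Give Candecomp/Parafac an Optimal Solution for Almost All Real Arrays, but Conjugate Pairs Need Not

Claude

*Autonomous unpublished manuscript*

The real Candecomp/Parafac (CP) problem can lack an optimal solution on a set of arrays of positive volume. Its components then diverge, which is known as degeneracy. In the classical examples this is caused by the distinction between real and complex roots of a polynomial, which suggests complex components as a remedy. Complex CP is known to have an optimal solution for almost all complex arrays, but the real arrays form a null set among these. We prove that complex CP has an optimal solution for almost all *real* arrays, for every array size and number of components. This remains true under any positive quadratic penalty on the imaginary part of the fitted array, and it holds for every model with a polynomial parametrization. We also show that the imaginary part cannot in general be forced to vanish. For a certain large three-way size and number of components, an open set of real arrays has no best fit by real components and complex conjugate pairs.

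Key words: Candecomp, Parafac, Indscal, three-way arrays, degenerate solutions, complex components.

## 1. Introduction

The Candecomp/Parafac (CP) model of Carroll and Chang (1970) and Harshman (1970) approximates an $I\times J\times K$ array $\underline{\mathbf X}$ by a sum of $R$ outer products, called components:

$$\underline{\mathbf Y}=\sum_{r=1}^R\mathbf a_r\circ\mathbf b_r\circ\mathbf c_r. \tag{1.1}$$

Unless stated otherwise, the data array $\underline{\mathbf X}$ is real. We distinguish three sets of fitted arrays.

- $\mathcal D_{\mathbb R}$ contains the arrays (1.1) with real components.
- $\mathcal D_{\rm P}$ contains those whose nonreal components occur in complex conjugate pairs. These arrays are real.
- $\mathcal D_{\mathbb C}$ contains those with arbitrary complex components.

For each such set $\mathcal D$, the CP problem is

$$\text{Minimize }\ \|\underline{\mathbf X}-\underline{\mathbf Y}\|^2\quad\text{subject to }\ \underline{\mathbf Y}\in\mathcal D, \tag{1.2}$$

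where $\|\cdot\|$ is the Frobenius norm.

These sets are in general not closed, so the infimum in (1.2) need not be attained. When it is not attained, no minimizing sequence of decompositions has a bounded subsequence. Some components then grow without bound while their sum stays bounded. Such *degenerate sequences* were reported by Harshman and Lundy (1984). They were linked to the absence of a minimum by Kruskal, Harshman, and Lundy (1989) and by Krijnen, Dijkstra, and Stegeman (2008). A minimum can be enforced by orthogonality or nonnegativity constraints (Krijnen et al., 2008; Lim & Comon, 2009), usually at some loss of fit. We ask whether it can be obtained by admitting complex components instead.

## 2. Explaining Degeneracy by Complex Components

Stegeman (2006) and De Silva and Lim (2008) proved that real CP has no optimal solution on certain sets of positive volume. Stegeman (2007) analyzed further arrays with a two-valued typical rank, that is, sizes for which two ranks occur with positive volume. In each of his cases, the rank depends on whether certain polynomials have enough real roots. He observed that these degeneracies disappear over the complex field, and asked whether complex CP degenerates on any set of positive volume.

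Qi, Michałek, and Lim (2020) answered this question for complex data: almost every complex array has a best approximation in $\mathcal D_{\mathbb C}$. Their theorem allows an exceptional null set, and the set of all real arrays is null. It therefore leaves the question open for the data of psychometrics and chemometrics. Since the distance involves complex conjugation, one cannot pass from generic complex data to generic real data by the usual argument with polynomial identities. Example 4.4 shows that such a passage can indeed fail.

For real data one may prefer $\mathcal D_{\rm P}$, which keeps the fitted array real. For $R=2$, Seigal and Sturmfels (2017) describe the boundary of $\mathcal D_{\mathbb R}$ as the place where two real components merge and become a conjugate pair. If all degeneracy were of this kind, conjugate pairs would be a sufficient remedy.

We settle both questions. Table 1 gives an overview.

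TABLE 1.
Does the CP problem have an optimal solution for almost all data, whatever the array size and $R$?

| Case | Data | Components | Fitted array | Answer | Source |
|---|---|---|---|---|---|
| 1 | real | real | real | no | Stegeman (2006); De Silva & Lim (2008) |
| 2 | complex | complex | complex | yes | Qi et al. (2020) |
| 3 | real | complex | complex | yes | Theorem 4.3 |
| 4 | real | real or in conjugate pairs | real | no | Theorem 5.2 |
| 5 | real | complex | real | no | Theorem 5.2 |

Section 3 sets up the problem. Section 4 proves Case 3, Section 5 proves Cases 4 and 5, and Section 6 discusses the scope of the results.

## 3. Framework of Analysis

We identify arrays with vectors of length $N=IJK$. For $\mathbf x\in\mathbb R^N$, $\mathbf y\in\mathbb C^N$ and a real symmetric positive definite matrix $\mathbf W$, let

$$F_{\mathbf x}(\mathbf y)=\|\mathbf x-\operatorname{Re}\mathbf y\|^2+(\operatorname{Im}\mathbf y)^{\rm T}\mathbf W(\operatorname{Im}\mathbf y). \tag{3.1}$$

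The choice $\mathbf W=\mathbf I$ gives the objective in (1.2). A larger $\mathbf W$ pushes the fitted array towards the real arrays. The superscript T never includes conjugation.

The set $\mathcal D_{\mathbb C}$ is the image of a polynomial map. By Chevalley's theorem, its closure $\mathcal S$ is an irreducible algebraic variety, and $\mathcal D_{\mathbb C}$ contains a nonempty Zariski open subset of $\mathcal S$. The problem

$$\text{Minimize }\ F_{\mathbf x}(\mathbf y)\quad\text{subject to }\ \mathbf y\in\mathcal S \tag{3.2}$$

always has optimal solutions, because $F_{\mathbf x}$ has compact sublevel sets. As in Stegeman (2006, 2007), we must decide whether one of them belongs to the model.

We use the following facts on semialgebraic sets and maps (Bochnak, Coste, & Roy, 1998).

- A set defined from semialgebraic sets by real quantifiers is semialgebraic. It has an interior point or is null.
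- From a semialgebraic family of nonempty sets, points can be chosen by a semialgebraic map.
- A semialgebraic map on an open set is real analytic outside a relatively closed null set.
- A nonempty semialgebraic set $\mathcal A\subset\mathbb R^N$ satisfies $\dim(\overline{\mathcal A}\setminus\mathcal A)<\dim\mathcal A$. Its Zariski closure in $\mathbb C^N$ has complex dimension $\dim\mathcal A$.

We also use that every irreducible complex affine variety is the image, under a morphism, of a smooth irreducible quasi-projective variety (Hironaka, 1964).

## 4. Fitting Complex CP to Generic Real Arrays

The main step is the following local statement, which is proved at the end of this section.

**Lemma 4.1.** *Let $Z\subset\mathbb C^d$ be open and connected. Let $\mathbf y:Z\to\mathbb C^N$ and $D:Z\to\mathbb C$ be holomorphic, with $D$ not identically zero. Let $\Omega\subset\mathbb R^N$ be nonempty and open. Suppose that $\zeta:\Omega\to Z$ is real analytic and that $\zeta(\mathbf x)$ minimizes $F_{\mathbf x}(\mathbf y(\cdot))$ over $Z$ for each $\mathbf x\in\Omega$. Then, for some $\mathbf x\in\Omega$, there is a minimizer $z\in Z$ with $D(z)\ne0$.*

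**Theorem 4.2.** *Let $\mathcal S\subset\mathbb C^N$ be any irreducible algebraic variety and $\mathcal U$ a nonempty Zariski open subset of it. Let $\mathbf W$ be real, symmetric and positive definite. For almost all $\mathbf x\in\mathbb R^N$, the optimal solutions of (3.2) that lie in $\mathcal U$ are dense in the set of all optimal solutions.*

Proof: The assertion fails at $\mathbf x$ if there are an optimal $\mathbf y$ and an $\epsilon>0$ such that no optimal solution in $\mathcal U$ is within distance $\epsilon$ of $\mathbf y$. These $\mathbf x$ form a semialgebraic set. Suppose that it has an interior point.

Let $\pi:M\to\mathcal S$ be a surjective morphism with $M$ smooth, irreducible and quasi-projective. On some open set $\Omega$ we can choose $\epsilon=\epsilon(\mathbf x)$ and $\mathbf y=\pi(\zeta(\mathbf x))$ as above, with $\epsilon$ and $\zeta$ real analytic. After shrinking $\Omega$, we have $\epsilon(\mathbf x)\ge\epsilon_0>0$, and $\zeta(\Omega)$ lies in a connected chart $Z$ of $M$ such that $\pi(Z)$ has diameter less than $\epsilon_0$.

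Take a polynomial that vanishes on $\mathcal S\setminus\mathcal U$ but not on all of $\mathcal S$, and let $D$ be its composition with $\pi$. Lemma 4.1 gives $\mathbf x\in\Omega$ and $z\in Z$ such that $\pi(z)\in\mathcal U$ has the same objective value as $\pi(\zeta(\mathbf x))$. This contradicts the choice of $\epsilon(\mathbf x)$. □

For CP we obtain the following.

**Theorem 4.3.** *Let $I,J,K$ and $R$ be arbitrary.*

(I) *Fix a real symmetric positive definite $\mathbf W$, for instance $\mathbf W=\mathbf I$. For almost every real array, (3.1) has a minimum over $\mathcal D_{\mathbb C}$.*

(II) *For almost every real array for which real CP has no optimal solution, this minimum is strictly smaller than the infimum of real CP.*

(III) *Suppose that a generic array in $\mathcal S$ has finitely many decompositions into $R$ components. For almost every real array and almost every positive diagonal $\mathbf W$, every minimizing sequence for (3.1) in $\mathcal D_{\mathbb C}$ has bounded components.*

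Proof: Statement (I) is Theorem 4.2 with $\mathcal U\subset\mathcal D_{\mathbb C}$.

For (II), choose $\mathcal U$ disjoint from $\overline{\mathcal D_{\mathbb R}}\setminus\mathcal D_{\mathbb R}$. This is possible because the Zariski closure of that set has smaller dimension than $\mathcal S$. The optimal value $\phi(\mathbf x)$ of (3.2) is semialgebraic, and hence differentiable almost everywhere. If $\mathbf y$ is optimal for $\mathbf x$, then $F_{\mathbf x'}(\mathbf y)\ge\phi(\mathbf x')$ for all $\mathbf x'$, with equality at $\mathbf x$. At a point of differentiability this gives $\nabla\phi(\mathbf x)=2(\mathbf x-\operatorname{Re}\mathbf y)$. So all optimal solutions have the same real part.

Suppose that $\phi(\mathbf x)$ equals the infimum of real CP. Then some $\mathbf y\in\overline{\mathcal D_{\mathbb R}}$ is optimal. Since it is real, it is the only optimal solution. By Theorem 4.2 it lies in $\mathcal U$, and therefore in $\mathcal D_{\mathbb R}$. This proves (II).

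Under the assumption of (III), the map from $R$-tuples of components to their sum is generically finite. Hence each entry of each component satisfies a polynomial equation whose coefficients are polynomials in the sum, with a leading coefficient that is not identically zero on $\mathcal S$. Choose $\mathcal U$ so that none of these leading coefficients vanishes on it. The components then stay bounded whenever their sum converges to a point of $\mathcal U$.

Now let $\mathbf W=\operatorname{diag}(\mathbf w)$, and regard $\phi$ as a function of $(\mathbf x,\mathbf w)$. Where it is differentiable, the argument above also gives $(\operatorname{Im}y_i)^2=\partial\phi/\partial w_i$. Thus there are finitely many optimal solutions. By Theorem 4.2 and Fubini's theorem, all of them lie in $\mathcal U$ for almost all $(\mathbf x,\mathbf w)$. The fitted arrays of a minimizing sequence are bounded and accumulate only at optimal solutions. This proves (III). □

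Theorem 4.2 contains the existence theorem of Qi et al. (2020). For complex data $\mathbf t$, take $\mathbf x=2(\operatorname{Re}\mathbf t,\operatorname{Im}\mathbf t)$ and $\mathbf W=\mathbf I$, and embed the variety by $\mathbf y\mapsto(\mathbf y,-i\mathbf y)$. Then (3.1) equals $2\|\mathbf t-\mathbf y\|^2+2\|\mathbf t\|^2$.

Their theorem holds for every Hermitian inner product. The result for real data is more delicate.

**Example 4.4.** On $\mathbb C^4$, put $\alpha=(y_1+iy_2,\ y_3+iy_4)$ and $\beta=(y_1-iy_2,\ y_3-iy_4)$. Let $\mathcal S=\{\alpha^{\rm T}\beta=0\}$, and let $\mathcal U$ be the part where $\beta\ne0$. Real data have coordinates $(\mathbf t,\bar{\mathbf t})$. With $\delta=\alpha-\mathbf t$, we have on $\mathcal S$

$$(1+\epsilon)\|\alpha-\mathbf t\|^2+\|\beta-\bar{\mathbf t}\|^2=\epsilon\|\delta\|^2+\|\beta+\bar\delta\|^2+\|\mathbf t\|^2 .$$

For $\epsilon=0$, the left side is twice the ordinary squared distance. For any $\epsilon>0$, the unique minimizer has $\beta=0$. It lies outside $\mathcal U$ for *every* real data vector.

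We now prove Lemma 4.1. The argument derives an inequality between a holomorphic function and the square of its gradient, and concludes that the critical set is a manifold. Feehan (2020) obtains such a conclusion when the inequality holds on a full neighborhood. Here it is available only when some of the variables are real.

Proof of Lemma 4.1: *Step 1: an identity.* Put $\mathbf H=\mathbf I+\mathbf W$ and

$$\mathbf a(\mathbf x)=\operatorname{Re}\mathbf y(\zeta(\mathbf x)),\qquad \mathbf p(\mathbf x)=2\mathbf H\mathbf a(\mathbf x)-2\mathbf x,$$

$$k(\mathbf p,z)=\mathbf y(z)^{\rm T}\mathbf W\mathbf y(z)-\mathbf p^{\rm T}\mathbf y(z),\qquad c(\mathbf x)=k(\mathbf p(\mathbf x),\zeta(\mathbf x)).$$

The last term of (3.1) equals $(\operatorname{Re}\mathbf y)^{\rm T}\mathbf W(\operatorname{Re}\mathbf y)-\operatorname{Re}(\mathbf y^{\rm T}\mathbf W\mathbf y)$. Expanding around $\mathbf a(\mathbf x)$ gives

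$$F_{\mathbf x}(\mathbf y(z))-F_{\mathbf x}(\mathbf y(\zeta(\mathbf x)))=\|\operatorname{Re}\mathbf y(z)-\mathbf a(\mathbf x)\|_{\mathbf H}^2-\operatorname{Re}\big[k(\mathbf p(\mathbf x),z)-c(\mathbf x)\big], \tag{4.1}$$

where $\|\mathbf v\|_{\mathbf H}^2=\mathbf v^{\rm T}\mathbf H\mathbf v$. The left side is minimal at $z=\zeta(\mathbf x)$. Since $k$ is holomorphic, it follows that $\partial_zk=0$ there. Therefore

$$dc=-\mathbf y(\zeta(\mathbf x))^{\rm T}d\mathbf p. \tag{4.2}$$

*Step 2: a gradient inequality.* Shrink $\Omega$ so that $\mathbf p$ has constant rank $e$. There are real analytic coordinates $(s,t)\in\mathbb R^e\times\mathbb R^{N-e}$ on $\Omega$ in which $\mathbf p=\mathbf p(s)$ and the Jacobian $\mathbf p'(s)$ has full column rank. By (4.2), $c$ also depends on $s$ only. Extend $\mathbf p$ and $c$ holomorphically, and put

$$Q(s,z)=k(\mathbf p(s),z)-c(s),\qquad\text{so that}\qquad\partial_sQ=-\mathbf p'(s)^{\rm T}\mathbf y(z)-\nabla c(s).$$

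By Step 1, $Q$ and all its first derivatives vanish at the points $\sigma(\mathbf x)=(s(\mathbf x),\zeta(\mathbf x))$.

For real $s$, consider the affine space

$$\mathcal A_s=\{\mathbf a\in\mathbb R^N:\ \mathbf p'(s)^{\rm T}\mathbf a=-\operatorname{Re}\nabla c(s)\}.$$

It has dimension $N-e$ and contains $\mathbf a(s,t)$. Since $\mathbf x=\mathbf H\mathbf a-\mathbf p(s)/2$, the map $\mathbf x\mapsto(s,\mathbf a)$ is an immersion. Hence it is a local diffeomorphism to the $N$-dimensional manifold $\{(s,\mathbf a):\mathbf a\in\mathcal A_s\}$.

Let $(s,z)$ be close to a fixed point of $\sigma(\Omega)$, with $s$ real. The orthogonal projection of $\operatorname{Re}\mathbf y(z)$ on $\mathcal A_s$ then equals $\mathbf a(\mathbf x)$ for some $\mathbf x\in\Omega$ with $s(\mathbf x)=s$. Its distance to $\operatorname{Re}\mathbf y(z)$ is at most a constant times $\|\partial_sQ(s,z)\|$. Applying (4.1) with this $\mathbf x$, we obtain a constant $C$ such that

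$$\operatorname{Re}Q(s,z)\le C\|\partial_sQ(s,z)\|^2\qquad(s\text{ real}). \tag{4.3}$$

Moreover, if $Q$ and $\partial_sQ$ both vanish at $(s,z)$, then $z$ is a minimizer for this $\mathbf x$. It suffices to find such a point with $D(z)\ne0$. From now on we stay in the neighborhood where these statements hold.

*Step 3: the Hessian.* Choose $\mathbf x_0$ so that the Hessian of $Q$ at $\sigma(\mathbf x_0)$ has the largest possible rank. Let $B$ be this Hessian, viewed as a bilinear form on $\mathbb C^e\times\mathbb C^d$, and let $\mathcal K$ be its kernel. Differentiating $(dQ)\circ\sigma=0$ shows that $\mathcal K$ contains the image of $d\sigma(\mathbf x_0)$. Since $\mathcal K$ is a complex subspace, it projects onto $\mathbb C^e$.

Let $\ell(v)\in\mathbb C^e$ list the values of $B(\cdot,v)$ on the unit vectors of $\mathbb C^e\times\{0\}$. The second-order terms of (4.3) give

$$\operatorname{Re}B(v,v)\le2C\|\ell(v)\|^2$$

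for $v\in\{0\}\times\mathbb C^d$. Adding an element of $\mathcal K$ to $v$ changes neither side, so the inequality holds for all $v$.

Suppose that $\ell(v)=0$. For every $u$, the polynomial $\tau\mapsto B(u+\tau v,u+\tau v)$ then has real part bounded above on $\mathbb C$. It is constant, so $B(u,v)=0$ and $v\in\mathcal K$. Thus the $B$-orthogonal complement of $\mathbb C^e\times\{0\}$ is $\mathcal K$. Equivalently, $\mathbb C^e\times\{0\}$ and $\mathcal K$ together span the whole space. Hence $\mathcal K$ also projects onto $\mathbb C^d$.

*Step 4: the critical set.* Since $\mathcal K$ projects onto $\mathbb C^e$, we can choose linear coordinates $z=(z',z'')$ such that the $z'$-space is complementary to $\mathcal K$ in $\mathbb C^{e+d}$. On that space $B$ is nondegenerate. Near $\sigma(\mathbf x_0)$, the equation $\partial_{z'}Q=0$ therefore defines a connected complex manifold $\mathcal C$ with coordinates $(s,z'')$. Its tangent space at $\sigma(\mathbf x_0)$ is $\mathcal K$, and it contains $\sigma(\mathbf x)$ for $\mathbf x$ near $\mathbf x_0$.

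Let $Q_1(s,z'')$ be the restriction of $Q$ to $\mathcal C$. On $\mathcal C$ we have $\partial_sQ_1=\partial_sQ$, and the Hessian of $Q_1$ is the Schur complement of the $z'$-block in the Hessian of $Q$. By the choice of $\mathbf x_0$, this Schur complement is zero at each $\sigma(\mathbf x)$. So $Q_1$ vanishes to order at least three at these points.

We claim that $Q_1$ is identically zero. Otherwise, choose $\mathbf x_1$ so that the order of vanishing $\mu\ge3$ of $Q_1$ at $\sigma(\mathbf x_1)$ is smallest. Let $G$ be the Taylor term of degree $\mu$ at that point. All derivatives of order $\mu-1$ vanish at every $\sigma(\mathbf x)$. Differentiating these identities shows that $G$ is invariant under translation by the image of $d\sigma(\mathbf x_1)$, and hence by its complex span.

That span projects onto $\mathbb C^e$. Since $G\ne0$, there is a vector $v$ with $G(0,v)=1$. Apply (4.3) at the points of $\mathcal C$ with $s=s(\mathbf x_1)$ and $z''=\zeta''(\mathbf x_1)+\tau v$, where $\tau\downarrow0$. This gives

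$$\tau^\mu+O(\tau^{\mu+1})\le O(\tau^{2\mu-2}),$$

which is impossible for $\mu\ge3$. This proves the claim, so $Q$ and $\partial_sQ$ vanish on $\mathcal C$.

*Step 5: conclusion.* By Step 3, the projection $\mathcal C\to Z$ is a submersion at $\sigma(\mathbf x_0)$. Hence $D$ is not identically zero on $\mathcal C$. A holomorphic function of $(s,z'')$ that vanishes whenever $s$ is real vanishes identically. So $\mathcal C$ contains a point with $s$ real and $D(z)\ne0$. By Step 2, this completes the proof. □

## 5. Fitting CP with Conjugate Pairs to Real Arrays

Now the fitted array is required to be real, and $\mathcal S$ is again the closure of $\mathcal D_{\mathbb C}$. The real curve $f^2=g^3$ has a cusp, whose tip is the nearest point of the curve for an open set of points in the plane. We show that $\mathcal S$ can have such a cusp, with the tip missing from $\mathcal D_{\mathbb C}$.

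**Lemma 5.1.** *There are $I,J,R$ and a real $I\times J\times R$ array $\underline{\mathbf Y}_0$ with the following property. There is a holomorphic embedding $\Psi(f,g,\theta)$ of a polydisc centered at a real point $(0,0,\theta_0)$ into the space of arrays, where $f$ and $g$ are scalars. It commutes with conjugation and maps the center to $\underline{\mathbf Y}_0$. In a neighborhood of $\underline{\mathbf Y}_0$:*

(i) *$\mathcal D_{\mathbb C}$ consists of the arrays $\Psi(f,g,\theta)$ with $f^2=g^3\ne0$, and those with real parameters lie in $\mathcal D_{\mathbb R}$;*

(ii) *$\mathcal S$ consists of the arrays $\Psi(f,g,\theta)$ with $f^2=g^3$.*

The lemma is proved in Sections 5.1–5.3.

**Theorem 5.2.** *For the numbers $I,J,R$ of Lemma 5.1, there is a nonempty open set of real $I\times J\times R$ arrays on which the following hold.*

(I) *Problem (1.2) has the same infimum over $\mathcal D_{\mathbb R}$, over $\mathcal D_{\rm P}$, and over the real arrays in $\mathcal D_{\mathbb C}$.*

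(II) *This infimum is attained in none of the three sets. In each of them, every minimizing sequence is degenerate.*

Proof: A real array $\underline{\mathbf Y}=\Psi(f,g,\theta)$ in $\mathcal S$ has real parameters, because $\Psi$ is injective and commutes with conjugation. Hence $g\ge0$ and $|f|=g^{3/2}$. Put $\underline{\mathbf Y}'=\Psi(0,0,\theta)$, and let $\underline{\mathbf V}$ be the value of $\partial\Psi/\partial g$ at the center. Then

$$\underline{\mathbf Y}-\underline{\mathbf Y}'=g\,(\underline{\mathbf V}+o(1))\qquad\text{as }\underline{\mathbf Y}\to\underline{\mathbf Y}_0. \tag{5.1}$$

Let $\underline{\mathbf V}_\perp$ be the part of $\underline{\mathbf V}$ orthogonal to the image of $\partial_\theta\Psi$ at the center. It is nonzero because $\Psi$ is an embedding. Near $\underline{\mathbf Y}_0$ we have $\langle\underline{\mathbf V}_\perp,\underline{\mathbf Y}-\underline{\mathbf Y}'\rangle\ge0$ and $\langle\underline{\mathbf V}_\perp,\underline{\mathbf Y}'-\underline{\mathbf Y}_0\rangle=O(\|\theta-\theta_0\|^2)$. Hence, for some constant $C$,

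$$\langle\underline{\mathbf V}_\perp,\underline{\mathbf Y}-\underline{\mathbf Y}_0\rangle\ge-C\|\underline{\mathbf Y}-\underline{\mathbf Y}_0\|^2.$$

For a small fixed $\epsilon>0$, it follows that $\underline{\mathbf Y}_0$ is the unique real array in $\mathcal S$ nearest to $\underline{\mathbf X}_0=\underline{\mathbf Y}_0-\epsilon\underline{\mathbf V}_\perp$.

As $\underline{\mathbf X}\to\underline{\mathbf X}_0$, every nearest real array $\underline{\mathbf Y}\in\mathcal S$ therefore tends to $\underline{\mathbf Y}_0$. By (5.1),

$$\langle\underline{\mathbf X}-\underline{\mathbf Y}',\underline{\mathbf Y}-\underline{\mathbf Y}'\rangle=g\,(-\epsilon\|\underline{\mathbf V}_\perp\|^2+o(1)).$$

If $g>0$, this is negative, and $\underline{\mathbf Y}'$ is strictly nearer than $\underline{\mathbf Y}$. Thus all nearest real arrays have $g=0$ when $\underline{\mathbf X}$ is close to $\underline{\mathbf X}_0$. By Lemma 5.1, they are limits of arrays in $\mathcal D_{\mathbb R}$ and do not lie in $\mathcal D_{\mathbb C}$. This proves (I) and (II). □

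### 5.1. A Dependent Family of Rank-1 Matrices

An array with $R$ independent slices has rank $R$ if and only if the span of its slices is spanned by rank-1 matrices (cf. Ten Berge, 2000). We let $R$ such matrices approach a linearly dependent family, a device familiar from approximate matrix multiplication (Bini, Capovani, Romani, & Lotti, 1979). The dependencies will encode the equations $f^2=0$ and $g^3=0$. Shitov (2016) and Schaefer and Štefankovič (2018) also encode polynomial equations in tensor rank problems. Here it is the multiplicities in the equations that matter.

Write $\mathbb R\{\cdot\}$ for a ring of convergent power series. We say that a ring has *type $(2,3)$* if it is isomorphic to $\mathbb R\{f,g,\omega\}/(f^2,g^3)$ for some finite list of variables $\omega$.

We use the universality theorem of Mnëv (1988) in the form of Lafforgue (2003, Théorème 1.14); see also Lee and Vakil (2013). It states that, for every affine scheme $X$ of finite type over $\mathbb Z$, some open subscheme of some $X\times\mathbb A^k$ projects onto $X$ and is isomorphic to the realization scheme of a rank-3 matroid, taken modulo the free action of the projective group.

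Apply this to $\mathbb Z[f,g]/(f^2,g^3)$, take a rational point, and delete repeated points from the configuration. Restoring the projective transformations and the scale factors only adds free variables. We obtain:

(M) *There is a real matrix $[\mathbf a_1|\cdots|\mathbf a_n]$ of size $3\times n$ and rank 3, with pairwise nonproportional columns, such that the ring of convergent power series centered at this matrix, modulo the $3\times3$ minors that vanish there, has type $(2,3)$.*

Let $S_1=S_2=\{1,\dots,n\}$. Let $S_3,\dots,S_m$ be the maximal sets of at least three indices whose vectors span a two-dimensional space. Let $r_l\in\{2,3\}$ be the rank of the vectors in $S_l$. Then $|S_l|>r_l$, and no $\mathbf a_i$ with $i\notin S_l$ lies in their span. We attach one linear dependency to each $S_l$, using the next lemma.

**Lemma 5.3.** *For $r=2$ and $r=3$, there are real matrices $\mathbf U$ and $\mathbf V$ with 36 nonzero columns $\mathbf u_j$ and $\mathbf v_j$ such that:*

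(i) *$\mathbf U\mathbf V^{\rm T}=\mathbf O$ and $\operatorname{rank}\mathbf U+\operatorname{rank}\mathbf V=36-r$;*

(ii) *up to scaling, $\sum_j\mathbf u_j\mathbf v_j^{\rm T}=\mathbf O$ is the only linear relation among the $\mathbf u_j\mathbf v_j^{\rm T}$;*

(iii) *every rank-1 matrix in their complex span is a multiple of one of them;*

(iv) *every matrix $\mathbf u_j\beta^{\rm T}+\alpha\mathbf v_j^{\rm T}$ in this span is a multiple of $\mathbf u_j\mathbf v_j^{\rm T}$.*

Proof: Take the $6\times6$ square grid on a torus, with vertices colored alternately black and white. For $r=3$, identify the black vertices $(0,0)$ and $(3,3)$, which are at distance six. In both graphs, every 4-cycle is one of the 36 squares, and two squares share at most one edge. Hence no vertex outside a square is adjacent to two of its vertices.

For square $j$, let $\mathbf u_j$ be the difference of the unit vectors of its two black vertices, and let $\mathbf v_j$ be that of its white vertices. Direct all edges from black to white, and choose the signs so that $\mathbf u_j\mathbf v_j^{\rm T}$ is the counterclockwise boundary of the square. The matrix $\sum_jd_j\mathbf u_j\mathbf v_j^{\rm T}$ is supported on the edges. Its entry on the edge between squares $j$ and $k$ is $\pm(d_j-d_k)$. This gives (ii). The black vertices are connected by diagonals of squares, and so are the white vertices. Hence $\operatorname{rank}\mathbf U=19-r$ and $\operatorname{rank}\mathbf V=17$, which gives (i).

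A matrix in the span has zero row and column sums, so its support has no vertex of degree one. In (iii), the support is a complete bipartite graph. It contains a square, and any further vertex would be adjacent to two vertices of that square. In (iv), every edge of the support meets square $j$, so a vertex outside that square would have degree one. In both cases the support lies in one square. The zero sums then determine the matrix up to a factor. □

For each $l$, take the matrices of Lemma 5.3 with $r=r_l$, and place their columns in coordinate spaces $E_l$ and $F_l$ of dimension 18. Put

$$R=n+36m,\qquad J=n+18m,\qquad I=2R+2mJ,$$

and write

$$\mathbb R^I\supset\mathbb R^3\oplus E_1\oplus\cdots\oplus E_m,\qquad\mathbb R^J=\mathbb R^n\oplus F_1\oplus\cdots\oplus F_m.$$

Let $\mathbf b_1,\dots,\mathbf b_n$ be the unit vectors of $\mathbb R^n$. We call the indices $1,\dots,n$ *shared*.

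Fix $l$, and factor $\sum_{i\in S_l}\mathbf a_i\mathbf b_i^{\rm T}=\mathbf G\mathbf H^{\rm T}$, where $\mathbf G$ and $\mathbf H$ have $r_l$ columns. By Lemma 5.3(i), the dot product between the null spaces of $\mathbf V$ and $\mathbf U$ has rank $r_l$. So there are $r_l\times36$ matrices $\mathbf U'$ and $\mathbf V'$ with

$$\mathbf U'\mathbf V^{\rm T}=\mathbf O,\qquad\mathbf U\mathbf V'^{\rm T}=\mathbf O,\qquad\mathbf U'\mathbf V'^{\rm T}=-\mathbf I.$$

The columns of $\mathbf G\mathbf U'+\mathbf U$ and $\mathbf H\mathbf V'+\mathbf V$ give 36 new pairs $(\mathbf a_j,\mathbf b_j)$. We call their indices *private* to $l$. Together with $S_l$ they form the *block* $T_l$.

We now have $R$ matrices $\mathbf P_j=\mathbf a_j\mathbf b_j^{\rm T}$. Let $\mathcal A_l$ and $\mathcal B_l$ be the spans of the $\mathbf a_j$ and of the $\mathbf b_j$ with $j\in T_l$. Their dimensions are $r_l+\operatorname{rank}\mathbf U$ and $|S_l|+\operatorname{rank}\mathbf V$. Hence

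$$\sum_{j\in T_l}\mathbf P_j=\mathbf O,\qquad\dim\mathcal A_l+\dim\mathcal B_l=|T_l|. \tag{5.2}$$

Choose one private index $j_l$ in each block, and call the other $R-m$ indices *basic*. Let $\mathcal L_0$ be the complex span of all $\mathbf P_j$.

**Lemma 5.4.**

(i) *The basic $\mathbf P_j$ form a basis of $\mathcal L_0$. Those with $j\notin T_l$ have independent images in $(\mathbb R^I/\mathcal A_l)\otimes(\mathbb R^J/\mathcal B_l)$.*

(ii) *Every rank-1 matrix in $\mathcal L_0$ is a multiple of some $\mathbf P_j$.*

(iii) *Every matrix $\mathbf a_j\beta^{\rm T}+\alpha\mathbf b_j^{\rm T}$ in $\mathcal L_0$ is a multiple of $\mathbf P_j$.*

Proof: Let $\mathbf Z=\sum_jd_j\mathbf P_j$. Its $E_k\times F_k$ submatrix $\mathbf Z_k$ is the sum of the $d_j\mathbf u_j\mathbf v_j^{\rm T}$ over the indices private to $k$. Its $E_k\times F_l$ submatrices with $k\ne l$ are zero. If $\mathbf Z_k=\mathbf O$, the coefficients private to $k$ are equal, and they can be removed by (5.2).

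For (i), it follows that all private coefficients vanish in a relation among basic matrices. This also applies in the quotient, where $\mathbf Z_k$ is still defined for $k\ne l$. The shared coefficients then vanish as well. In the quotient, this is because for shared $i\notin S_l$ we have $\mathbf a_i\notin\mathcal A_l$, and these $\mathbf b_i$ are independent modulo $\mathcal B_l$.

For (ii), at most one $\mathbf Z_k$ is nonzero. If none is, then $\mathbf Z=\sum_{i\le n}d_i'\mathbf P_i$, which has rank 1 only if it has a single term. If $\mathbf Z_k\ne\mathbf O$, Lemma 5.3(iii) gives $\mathbf Z=\mu\mathbf P_j+\sum_{i\le n}d_i'\mathbf P_i$, with $j$ private to $k$ and $\mu\ne0$. The rows of $\mathbf Z$ in $E_k$ form $\mu\mathbf u_j\mathbf b_j^{\rm T}$, and its columns in $F_k$ form $\mu\mathbf a_j\mathbf v_j^{\rm T}$. Hence $\mathbf Z$ is a multiple of $\mathbf P_j$.

For (iii), Lemma 5.3(iv) gives $\mathbf Z=\mu\mathbf P_j+\sum_{i\le n,\,i\ne j}d_i'\mathbf P_i$. Factor out $\mathbf a_j$ and $\mathbf b_j$, so that $\mathbf Z$ becomes zero. The $\mathbf a_i$ in the sum stay nonzero and the $\mathbf b_i$ stay independent. So all $d_i'$ vanish. □

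### 5.2. Perturbing the Dependencies

Let $\mathbf q=(\tilde{\mathbf a}_j,\tilde{\mathbf b}_j)_{j\le R}$ vary near $\mathbf q_0=(\mathbf a_j,\mathbf b_j)_{j\le R}$, and put $\mathbf P_j(\mathbf q)=\tilde{\mathbf a}_j\tilde{\mathbf b}_j^{\rm T}$. To remove the scaling freedom, we keep one nonzero entry of each vector fixed. Choose a complement $\mathcal M$ of $\mathcal L_0$ that is spanned by real matrices. There are unique analytic functions $\gamma_{lj}$ such that

$$\Phi_l(\mathbf q)=\mathbf P_{j_l}(\mathbf q)+\sum_{j\ \rm basic}\gamma_{lj}(\mathbf q)\mathbf P_j(\mathbf q)\ \in\ \mathcal M,\qquad l=1,\dots,m. \tag{5.3}$$

The tuple $\Phi=(\Phi_1,\dots,\Phi_m)$ measures the failure of the $m$ dependencies.

**Lemma 5.5.** *There are real analytic coordinates $(\mathbf t,h,g,\omega)$ centered at $\mathbf q_0$, with $h$ and $g$ scalar, such that*

$$\Phi(\mathbf q)=M(\mathbf q)(\mathbf t,h^2,g^3).$$

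*Here $M(\mathbf q)$ is a linear map into $\mathcal M^m$ with real analytic entries, and $M_0=M(\mathbf q_0)$ is injective.*

Proof: We first show that the power series ring at $\mathbf q_0$, modulo the entries of $\Phi$, has type $(2,3)$. For the moment we leave the scale factors free. Let $\Lambda$ be any nonzero quotient of a convergent power series ring, with maximal ideal $\mathfrak m$. We determine all solutions of $\Phi=0$ over $\Lambda$ that reduce to $\mathbf q_0$ modulo $\mathfrak m$.

(a) *A dependency within a block preserves its ranks.* Let $\tilde{\mathbf A}$ and $\tilde{\mathbf B}$ have the vectors of block $l$ as columns. Suppose that $\tilde{\mathbf A}\Gamma\tilde{\mathbf B}^{\rm T}=\mathbf O$, with $\Gamma$ diagonal and congruent to $\mathbf I$ modulo $\mathfrak m$. Choose $\dim\mathcal B_l$ rows of $\tilde{\mathbf B}\Gamma$ that are independent modulo $\mathfrak m$. By (5.2), their annihilator is a free direct summand of rank $\dim\mathcal A_l$. It contains the rows of $\tilde{\mathbf A}$. Hence any columns of $\tilde{\mathbf A}$ that reduce to a basis of $\mathcal A_l$ generate all its columns. The same holds for $\tilde{\mathbf B}$.

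(b) *Each dependency stays within its block.* Let $\mathfrak e\subset\mathfrak m$ be the ideal generated by the $\gamma_{lj}$ with $j\notin T_l$. Then (a) applies over $\Lambda/\mathfrak e$. Factor out of $\Lambda^I$ and $\Lambda^J$ vectors of block $l$ that reduce to bases of $\mathcal A_l$ and $\mathcal B_l$. The images of all vectors of the block have entries in $\mathfrak e$. Since $\Phi_l=0$, the image of $\sum_{j\notin T_l}\gamma_{lj}\mathbf P_j(\mathbf q)$ has entries in $\mathfrak e^2$. Lemma 5.4(i) gives $\mathfrak e\subset\mathfrak e^2$, and Nakayama's lemma gives $\mathfrak e=0$.

(c) *The shared vectors satisfy the equations in (M).* Let $l\ge2$. Choose $r_l$ independent vectors from $S_l$. Extend them to a basis of $\mathcal A_l$ from block $l$, and to a basis of $\mathcal A_1$ from block 1. Since $\dim(\mathcal A_l\cap\mathcal A_1)=r_l$, the union of the two bases is independent, and so is its perturbed version. By (a) and (b), each $\tilde{\mathbf a}_i$ with $i\in S_l$ is generated by either perturbed basis. It is therefore generated by their $r_l$ common vectors.

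For $l=2$, this says that the lower $I-3$ rows of $[\tilde{\mathbf a}_1|\cdots|\tilde{\mathbf a}_n]$ are combinations of the upper three. For $l\ge3$, it then says that the upper three rows satisfy the equations in (M).

(d) *The remaining parameters are free.* Choose the upper three rows subject to these equations. Choose freely the coefficients of the lower rows and the shared $\tilde{\mathbf b}_i$. In each block, choose freely the $\gamma_{lj}$, a set of private $\tilde{\mathbf a}_j$ completing a basis, and the coordinates of the other private $\tilde{\mathbf a}_j$ in that basis.

The dependency becomes $\mathbf K\Gamma\tilde{\mathbf B}^{\rm T}=\mathbf O$, where $\mathbf K$ is the matrix of coordinates. At $\mathbf q_0$ the shared $\mathbf b_i$ are independent, so this equation expresses each shared column of $\mathbf K$ through the private columns. Thus the private columns of $\mathbf K$ have full row rank. The dependency therefore determines $\dim\mathcal A_l$ of the private $\tilde{\mathbf b}_j$ uniquely, and leaves the others free.

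This parametrization and its inverse are given by analytic formulas that do not depend on $\Lambda$. Our ring is therefore the ring in (M) with free variables adjoined, and has type $(2,3)$. Rescaling the vectors preserves the zero set of $\Phi$. So the $2R$ entries that we wish to fix have independent differentials on this zero set, and can be taken among the variables $\omega$. Fixing them leaves a ring of type $(2,3)$.

Lift the variables of this ring to functions $h,g,\omega$ of $\mathbf q$, and complete them to a coordinate system with functions $\mathbf t$. Subtracting suitable series in $h,g,\omega$, we may assume that $\mathbf t$ vanishes in the quotient ring. The entries of $\Phi$ then generate the ideal $(\mathbf t,h^2,g^3)$, which gives $M$. These generators are minimal and are themselves combinations of the entries of $\Phi$. Hence $M_0$ has a left inverse. □

We extend all these analytic functions to complex arguments. Next we choose the direction from which the dependent family is approached.

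**Lemma 5.6.** *There is a real vector $\xi_0=(\eta_0,1,1)$ with the following properties. Write $M_0\xi_0=(\mathbf N_1,\dots,\mathbf N_m)$, and let $\mathcal L$ be spanned by $\mathcal L_0$ and the $\mathbf N_l$.*

(i) *$\dim\mathcal L=R$, and every matrix of rank at most 2 in $\mathcal L$ lies in $\mathcal L_0$.*

(ii) *If all $m$ matrices of $M_0\xi$ lie in $\mathcal L$, for a complex vector $\xi$, then $\xi$ is a multiple of $\xi_0$.*

Proof: The tuples $M_0(0,1,0)$ and $M_0(0,0,1)$ contain $2mJ$ column vectors in total. Since $I=2R+2mJ$, some real $R\times I$ matrix $\Pi$ of rank $R$ annihilates these columns and all $\mathbf a_j$.

The tuples $M_0(\eta,0,0)$ are exactly the directional derivatives of $\Phi$ at $\mathbf q_0$. Differentiating (5.3), we see that for every $\xi$ there are vectors $\mathbf d_k$, not depending on $l$, such that

$$\Pi\,(M_0\xi)_l=\sum_{k\in T_l}\mathbf d_k\mathbf b_k^{\rm T},\qquad l=1,\dots,m. \tag{5.4}$$

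Here $\mathbf d_k$ is $\Pi$ times the derivative of $\tilde{\mathbf a}_k$, so the $\mathbf d_k$ can be prescribed arbitrarily. Choose $\eta_0$ so that $\mathbf d_k$ is the $k$th unit vector. Row $j$ of $\Pi\mathbf N_l$ is then $\mathbf b_j^{\rm T}$ if $j\in T_l$, and zero otherwise.

If $\kappa_l\ne0$ for some $l$, then $\Pi\sum_k\kappa_k\mathbf N_k$ contains the rows $\kappa_l\mathbf b_j^{\rm T}$ for all $j$ private to $l$. Its rank is at least 17. Since $\Pi$ annihilates $\mathcal L_0$, this proves (i).

In (ii), the matrices lie in $\mathcal L\cap\mathcal M$, so $(M_0\xi)_l=\sum_k\tau_{lk}\mathbf N_k$. Let $j$ be private to $k\ne l$. Row $j$ of (5.4) shows that $\tau_{lk}\mathbf b_j$ is in the complex span of $\mathcal B_l$. Hence $\tau_{lk}=0$. Subtracting a multiple of $\xi_0$ from $\xi$, we may also assume that $\tau_{11}=0$.

Fix $l\ge2$. Since $|S_l|>r_l$, some $\mathbf a_i$ with $i\in S_l$ is a combination of the other vectors in $S_l$. Let $d_k$ be entry $i$ of $\mathbf d_k$. Row $i$ of (5.4) gives

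$$\sum_{k\in T_1}d_k\mathbf b_k=0,\qquad\sum_{k\in T_l}d_k\mathbf b_k=\tau_{ll}\mathbf b_i.$$

By (5.2), the coefficients of any relation among the $\mathbf b_k$ of a block are the values of a linear functional at the corresponding $\mathbf a_k$. Subtracting the two functionals obtained in this way gives a functional that equals $\tau_{ll}$ at $\mathbf a_i$ and vanishes at the other vectors in $S_l$. Hence $\tau_{ll}=0$. Thus $M_0\xi=0$, and $\xi=0$. □

### 5.3. The Cusp

Proof of Lemma 5.1: Let $\theta=(\omega,\eta,\nu,\mathbf C)$ be near $\theta_0=(0,\eta_0,1,\mathbf I_R)$. Given $(f,g,\theta)$, let $\mathbf q$ have coordinates

$$(\mathbf t,h,g,\omega)=(g^3\eta,\ \nu f,\ g,\ \omega),\qquad\text{and put}\qquad\xi=(\eta,\nu^2,1).$$

List the $R-m$ basic matrices $\mathbf P_j(\mathbf q)$ and the $m$ matrices of $M(\mathbf q)\xi$. The slices of $\Psi(f,g,\theta)$ are the linear combinations of these $R$ matrices with coefficient matrix $\mathbf C$. The map $\Psi$ commutes with conjugation, and the slices of $\underline{\mathbf Y}_0=\Psi(0,0,\theta_0)$ form a basis of $\mathcal L$.

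*The map is an embedding.* Suppose that its derivative at the center vanishes in some direction. Then the derivatives of the $R$ listed matrices lie in $\mathcal L$. The derivative of $\Phi(\mathbf q)$ is zero, so by (5.3) the derivatives of all $\mathbf P_j(\mathbf q)$ lie in $\mathcal L$. By Lemmas 5.6(i) and 5.4(iii) and the normalization, the derivative of $\mathbf q$ is zero. By Lemma 5.6(ii), the derivative of $\xi$ is a multiple of $\xi_0$. It is zero because the last entry of $\xi$ is constant. Finally, the derivative of $\mathbf C$ is zero. So $\Psi$ is an embedding on a small polydisc.

*The stated arrays have rank $R$.* If $f^2=g^3\ne0$, then $M(\mathbf q)\xi=g^{-3}\Phi(\mathbf q)$. All slices are then combinations of the $R$ rank-1 matrices $\mathbf P_j(\mathbf q)$. Thus $\Psi(f,g,\theta)\in\mathcal D_{\mathbb C}$, and it lies in $\mathcal D_{\mathbb R}$ if the parameters are real.

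*There are no others near $\underline{\mathbf Y}_0$.* Take a sequence in $\mathcal D_{\mathbb C}$ converging to $\underline{\mathbf Y}_0$; we pass to subsequences where needed. The slices are eventually independent, so their span has a basis of $R$ rank-1 matrices. The directions of these matrices converge to rank-1 directions in $\mathcal L$. By Lemmas 5.6(i) and 5.4(ii), these are among the directions of the $\mathbf P_j$.

No two of them converge to the same $\mathbf P_j$. Otherwise the plane they span would converge to a plane in $\mathcal L$ consisting of matrices $\mathbf a_j\beta^{\rm T}+\alpha\mathbf b_j^{\rm T}$, contrary to Lemmas 5.6(i) and 5.4(iii). After scaling and reordering, the basis is therefore $\mathbf P_1(\mathbf q),\dots,\mathbf P_R(\mathbf q)$, with $\mathbf q\to\mathbf q_0$.

These matrices are independent, so $(\mathbf t,h^2,g^3)\ne0$. The matrices $\Phi_l(\mathbf q)$ lie in the span of the slices. Hence any limit direction of $(\mathbf t,h^2,g^3)$ satisfies the hypothesis of Lemma 5.6(ii), and is the direction of $\xi_0$. Eventually $g\ne0$ and

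$$g^{-3}(\mathbf t,h^2,g^3)=(\eta,\nu^2,1),\qquad\text{with }\eta\to\eta_0\text{ and }\nu\to1.$$

Put $f=h/\nu$, so that $f^2=g^3\ne0$. The $R$ listed matrices lie in the span of the slices and converge to the slices of $\underline{\mathbf Y}_0$. The arrays in the sequence therefore equal $\Psi(f,g,\theta)$, with $\mathbf C\to\mathbf I_R$ and all parameters tending to the center. This proves (i). Taking closures gives (ii). □

## 6. Discussion

Stegeman (2007) traced degeneracy to the distinction between real and complex numbers for several array sizes. Theorem 4.3 confirms this explanation for all sizes and all $R$, in the following sense. For almost every real array on which real CP has no optimal solution, complex CP has one, and it fits strictly better. No rank criterion or typical rank is needed.

The fitted array can be kept as close to real as desired. Let $\rho$ be the infimum of real CP and take $\mathbf W=\lambda\mathbf I$. An optimal solution satisfies $\|\underline{\mathbf X}-\operatorname{Re}\underline{\mathbf Y}\|^2\le\rho$ and $\|\operatorname{Im}\underline{\mathbf Y}\|^2\le\rho/\lambda$. For each finite $\lambda>0$, such a solution exists for almost all real arrays. Theorem 5.2 shows that this can fail when the imaginary part must be zero. In that example the $R$ matrices $\mathbf P_j(\mathbf q)$ remain distinct in the limit, so no two components merge and there is nothing for a conjugate pair to replace.

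Theorem 4.2 uses only that the model is the image of a polynomial map. It therefore gives the same existence result, with complex parameters and almost all real data, for CP of any order, constrained Tucker models and tensor networks. It also covers Indscal, where $\mathbb R^N$ is the space of arrays with symmetric slices, and CP with missing entries, where $\mathbb R^N$ is the space of observed entries.

Two questions remain open. First, the array size in Theorem 5.2 is large and is not computed here, since it depends on the configuration in (M). We do not know the smallest $R$ for which conjugate pairs fail. The description of the singularities for $R\le4$ by Jagiełła and Jelisiejew (2026) may help to decide the first cases. Second, Theorem 4.3(III) excludes every degenerate minimizing sequence only for almost all diagonal weights. For $\mathbf W=\mathbf I$ we have proved that an optimal solution exists, but not that every minimizing sequence has bounded components.
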